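# Generic Identifiability and Signs of Micro Direct Effects in Summary Causal Graphs with Countably Infinite States and Bounded Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies non-parametric micro direct effects in summary causal graphs with arbitrary cycles and hidden confounding. We assume that every variable has a countably infinite range, that the outcome is measured by a bounded score, and that a known lag $\gamma_{max}\ge1$ bounds both causal relations and confounding. The system is observed from $2\gamma_{max}$ steps before the outcome to one step after it, and stationarity is not imposed. We give a necessary and sufficient graphical condition for the average controlled micro direct effect to be identified at a generic model, in the sense of Baire category for the weak topology. Only two local patterns prevent this. In every other graph, the observational distribution of a generic model determines the effect exactly, even when treatment and outcome are directly confounded. We also characterize the graphs in which some observational distribution establishes the sign of the average controlled or natural micro direct effect. For lagged effects, every graph has this property.

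## 1 Introduction

Direct effects describe how an exposure acts on an outcome apart from its other pathways. An epidemiologist may ask, for example, whether a vaccination campaign lowers hospital admissions beyond what it does to the number of infections. Without linearity, such questions are expressed through controlled and natural direct effects (Robins and Greenland, 1992; Pearl, 2001).

In dynamic systems, the available knowledge is often a summary causal graph (SCG). It records which series may cause which and which may be confounded, but not at which lags. Ferreira and Assaad (2024b) proved that the controlled direct effect of $X_{t-\gamma}$ on $Y_t$ is identifiable from an SCG if $Y$ shares no cycle with another series and is confounded with none of its ancestors. They asked for necessary and sufficient conditions under hidden confounding.

Their conditions exclude feedback from the outcome and confounding of the outcome, both of which are common. Part of this restriction is unavoidable if identification must hold at *every* model, since an SCG with $X\to Y$ and $X\leftrightarrow Y$ always admits counterexamples. But a counterexample does not tell us whether the failure is typical. Nor does it tell us whether data could still reveal the sign of the effect.

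This paper answers the first question for controlled effects and the second for both kinds of effects. The setting is that of Assumption 1 below: countably infinite ranges, a bounded score, bounded causal and confounding lags, and a long enough observation period. There are three contributions.

1. The controlled effect is identified at a generic model if and only if $Y$ has no *shadow* and no *twin* (Theorem 7). These are two kinds of parent of $Y$, recognized by comparing adjacency lists. Figures 1 and 2 of Ferreira and Assaad (2024b) show one of each, and it turns out that there is no third kind of obstruction.
2. Under this criterion, there are confidence sets that are valid at every model and shrink to a point at generic models (Corollary 8).
3. For both effects, either a zero effect is compatible with every distribution that the SCG can generate, or some distributions force the effect to be nearly maximal. A graphical condition separates the two cases (Theorem 9).

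Section 2 discusses related works and Section 3 sets up the model. Section 4 treats generic identification and Section 5 treats signs. Section 6 gives an example and Section 7 concludes. The proofs are in the appendix.

## 2 Related works

For a known acyclic graph, identifiability at every model is characterized by the absence of hedges (Shpitser and Pearl, 2006). Work on SCGs has mostly used the same notion. It covers linear direct effects (Ferreira and Assaad, 2024a), total effects by adjustment (Assaad et al., 2024; Yvernes et al., 2025a) and non-parametric direct effects (Ferreira and Assaad, 2024b). Yvernes et al. (2025b) give a calculus for cyclic cluster graphs. Loranchet and Assaad (2025) orient micro edges using an SCG and faithfulness. Our competing models need not be faithful.

Generic identifiability is standard for linear models (Foygel et al., 2012). For non-parametric models, Baire category was used by Boeken et al. (2024) to study faithfulness, and by Ibeling and Icard (2021) to show that assumption-free causal inference is possible only on a meagre set. Like the latter, we use the weak topology on counterfactual distributions. Given an SCG and a lag bound, we find that it is often non-identification that is meagre.

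Several ingredients of the proofs are known. The bound (1) below is that of Manski (1990), and its collapse along extreme values of an instrument is identification at infinity (Chamberlain, 1986; Heckman, 1990). Past values serve as instruments in linear dynamic models (Arellano and Bond, 1991; Thams et al., 2024). Our negative results adapt covered edge reversal (Chickering, 1995) and the edge-adding rule of Henson et al. (2014) and Evans (2016).

Concerning signs, Cai et al. (2008) and Sjölander (2009) bound direct effects in specific graphs, and Evans (2012) derives inequalities for non-adjacent variables. Van Seeventer and Salehkaleybar (2026) study signs in linear stationary dynamics. We know of no earlier characterization of generic non-parametric identifiability, or of sign detection, in SCGs.

## 3 Preliminaries

An SCG is a graph on finitely many series, with directed and bidirected edges. Cycles and self-loops of both kinds are allowed. We write $Pa(U)$ for the parents of $U$ and $Sib(U)=\{S:S\leftrightarrow U\}$ for its siblings. Either set may contain $U$. The strongly connected component of $U$ is $Scc(U)$. The micro variables are the $U_s$ with $t_0\le s\le t_{max}$, and the outcome is $Y_t$.

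**Assumption 1.** Every micro variable takes values in $\mathbb N=\{0,1,\dots\}$. A known integer $m=\gamma_{max}\ge1$ bounds the lags of causal relations and of hidden confounding. The observation period is finite, with $t_0\le t-2m$ and $t+1\le t_{max}$. The outcome is measured by a bounded non-constant score $g:\mathbb N\to\mathbb R$.

The *possible parents* $PP(U_s)$ are the variables $P_r\ne U_s$ with $P\in Pa(U)$ and $s-m\le r\le s$. The *possible siblings* of $U_s$ are the variables $S_r\ne U_s$ with $S\in Sib(U)$ and $|r-s|\le m$.

A *compatible DAG* is an acyclic graph on the micro variables in which all parents are possible parents. A maximal compatible DAG contains every lagged possible edge. It also contains every possible edge from a variable to one of its descendants.

We describe a dynamic structural causal model by its response functions, which are its mechanisms with the exogenous variables plugged in.

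**Definition 2 (Model).** A model is a joint law $\mu$ of random functions $R_a:\mathbb N^{PP(a)}\to\mathbb N$, one for each micro variable $a$, with two properties.

- **(M1)** For some compatible DAG $G$, each $R_a$ almost surely depends only on the parents of $a$ in $G$.
- **(M2)** If $\mathbb A$ and $\mathbb B$ are disjoint and no member of $\mathbb A$ is a possible sibling of a member of $\mathbb B$, then $R_{\mathbb A}$ and $R_{\mathbb B}$ are independent.

The set of models is $\mathcal M$, and $\mathcal M_G$ is the subset satisfying (M1) for a given $G$.

Condition (M2) is the usual meaning of missing bidirected edges (Richardson, 2003). An edge permits a dependence without requiring it. A model *uses* the edge $b\to a$ if $R_a$ depends on its argument $b$ with positive probability. The observational distribution is
$$P_\mu(v)=\mu\big(R_a(v_{PP(a)})=v_a\text{ for all }a\big).$$
The law of $R_{Y_t}(p)$ is the distribution of $Y_t$ under $do(PP(Y_t)=p)$.

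**Definition 3 (Average micro direct effects).** Fix $X_{t-\gamma}\in PP(Y_t)$, values $x\ne x'$, and $\mathbb Z=PP(Y_t)\setminus\{X_{t-\gamma}\}$. Let $z$ be a value of $\mathbb Z$, and let $\mathbb Z_x$ be the value of $\mathbb Z$ under $do(X_{t-\gamma}=x)$. The controlled and natural effects are
$$CDE=E\big[g(R_{Y_t}(x',z))-g(R_{Y_t}(x,z))\big],$$
$$NDE=E\big[g(R_{Y_t}(x',\mathbb Z_x))-g(R_{Y_t}(x,\mathbb Z_x))\big].$$

These are the effects of Ferreira and Assaad (2024b), applied to $g(Y_t)$.

We give $\mathcal M$ the weak topology. Thus $\mu_n\to\mu$ when the joint law of any finitely many responses $R_a(p)$ converges.

**Definition 4 (Generic identifiability).** A quantity is *identified at $\mu$* if it has the same value in all $\nu\in\mathcal M$ with $P_\nu=P_\mu$. A property holds at a *generic* model if it holds on a countable intersection of dense open subsets of $\mathcal M$.

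The competitor $\nu$ is arbitrary. It need not be generic, and its DAG may differ from that of $\mu$. The next property shows that genericity is not vacuous and that identification is stable.

**Property 5.** *Under Assumption 1:*

1. *$\mathcal M$ is a Polish space, $\mu\mapsto P_\mu$ is continuous in total variation, and $P_\mu$ is strictly positive at a generic model.*
2. *If the law of $R_{Y_t}(p)$ is identified at $\mu$ and $P_{\nu_n}\to P_\mu$, then its law under $\nu_n$ converges to its law under $\mu$.*
3. *The models at which this law is identified form a countable intersection of open sets.*

## 4 Generically Identifying Controlled Micro Direct Effects in SCGs

Let $\mathbb F$ consist of all variables at times up to $t-m-1$, together with the variables before time $t$ of series that have no parent and no sibling. This set is closed under possible parents and has no possible sibling at times $t$ or later. Its value is therefore independent of $R_{Y_t}$. So in every model, for every value $f$ of positive probability,
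$$\mu(R_{Y_t}(p)=y)\ \ge\ P_\mu\big(Y_t=y,\ PP(Y_t)=p\mid\mathbb F=f\big).\tag{1}$$
If some history $f$, however rare, makes $PP(Y_t)=p$ nearly certain, these bounds nearly sum to one and are nearly equalities.

Every lagged possible parent of $Y_t$ either lies in $\mathbb F$ or has a possible parent or sibling there, so rare histories can fix its value. The difficulty lies with the instantaneous possible parents $W_t$. Write
$$W\preceq Y\quad\text{if}\quad Pa(W)\subseteq Pa(Y)\ \text{ and }\ Sib(W)\subseteq Sib(Y).$$
If $W\not\preceq Y$, the extra neighbour of $W$ can be used to fix $W_t$. If $W\preceq Y$, we condition on $W_t$ instead. This can fail in two ways: $W_t$ may be confounded with $Y_t$, or the data may leave their order undetermined.

**Definition 6 (Shadow and twin).** Let $W\in Pa(Y)\setminus\{Y\}$.

- $W$ is a *shadow* of $Y$ if $W\leftrightarrow Y$ and $W\preceq Y$.
- $W$ is a *twin* of $Y$ if $Y\in Pa(W)$, $Pa(W)=Pa(Y)$ and $Sib(W)=Sib(Y)=\emptyset$.

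The same terms apply to any pair of series. Being twins is a symmetric relation.

**Theorem 7.** *Consider any SCG under Assumption 1, with $X_{t-\gamma}$, $x$, $x'$ and $z$ as in Definition 3.*

1. *If $Y$ has no shadow and no twin, then at a generic model the distribution of $Y_t$ under $do(PP(Y_t)=p)$ is identified for all $p$. In particular, the $CDE$ is identified.*
2. *If $Y$ has a shadow or a twin, there is a non-empty open set of models at none of which the $CDE$ is identified.*

*Hence the $CDE$ is identified at a generic model if and only if $Y$ has no shadow and no twin.*

The criterion can be checked in linear time, and it does not depend on $X$, $\gamma$ or $\gamma_{max}$. In Ferreira and Assaad (2024b), $W$ is a twin of $Y$ in Figure 1 and a shadow of $Y$ in Figure 2. In both graphs, giving $W$ one parent that is not a parent of $Y$ yields generic identifiability.

**Corollary 8.** *Suppose that Assumption 1 holds and that $Y$ has no shadow and no twin.*

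1. *Let $\widehat P_n$ be the empirical law of $n$ independent trajectories, and let $0<\alpha<1$. The set*
$$C_n=\Big\{CDE(\nu):\ \nu\in\mathcal M,\ \sum_v\big(P_\nu(v)-\widehat P_n(v)\big)^2\le\frac1{\alpha n}\Big\}$$
*has coverage at least $1-\alpha$ at every model. At a generic model, its diameter tends to zero almost surely.*
2. *If every parent $W\ne Y$ of $Y$ has a parent outside $Pa(Y)$, then at a generic model, for all $p$ and $y$,*
$$P\big(Y_t=y\mid do(PP(Y_t)=p)\big)=\sup_f P\big(Y_t=y,\ PP(Y_t)=p\mid\mathbb F=f\big).$$

Genericity refers to the whole class described by the SCG and $\gamma_{max}$, and a generic model uses every lagged possible edge. Sparser systems, and systems with fixed finite ranges, may lie in the exceptional set. The coverage statement remains valid for them.

## 5 Establishing the Sign of Controlled and Natural Micro Direct Effects in SCGs

An effect that is not identified may still be bounded away from zero. This is impossible if every model has an observationally equivalent one that does not use the edge $X_{t-\gamma}\to Y_t$. For instance, if $X$ is a shadow of $Y$, the mechanism of $Y_t$ can recompute $X_t$ instead of reading it. If $X$ is a twin, one can try to move $X_t$ after $Y_t$, but another instantaneous path may prevent this.

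Call the edge $X_{t-\gamma}\to Y_t$ *erasable* if $\gamma=0$ and one of the following holds:

- $X$ is a shadow of $Y$;
- $X$ is a twin of $Y$, and every child of $X$ in $Scc(Y)$ is $Y$ or a twin of $Y$.

**Theorem 9.** *Consider any SCG under Assumption 1, and let $X_{t-\gamma}\in PP(Y_t)$.*

1. *If the edge is erasable, every model has the same observational distribution as a model that does not use the edge. In the latter, $CDE=NDE=0$.*
2. *Otherwise, take $x=0$, $x'=1$, $z=0$ and $g(y)=\mathbf 1\{y=1\}$. For every $\varepsilon>0$ there is a non-empty open set of models $\mu$ such that every $\nu$ with $P_\nu=P_\mu$ has $CDE\ge1-\varepsilon$ and $NDE\ge1-\varepsilon$.*

By Property 5, the open sets in Theorems 7 and 9 contain models with strictly positive observational distributions.

## 6 Real world example

Consider weekly counts, recorded in many independent regions, of administered vaccine doses ($X$), infections ($W$) and hospital admissions ($Y$). Suppose that $X\to W$, $X\to Y$ and $W\to Y$, that uptake reacts to the epidemic through $W\to X$ and $Y\to X$, and that each series has a self-loop. Short-lived unrecorded events may confound any series with itself or with any other.

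Here $X$ and $W$ are shadows of $Y$. Under Assumption 1, the controlled effect of vaccination on admissions is not generically identified. No observational distribution can establish a same-week direct effect, although some distributions establish a lagged one.

Now suppose that we also record delivered doses ($D$) and contacts ($C$), with $D\to X$ and $C\to W$, and that neither is a parent of $Y$. Both may be confounded with every series, including $Y$, so they are not instruments in the usual sense. The conditions of Ferreira and Assaad (2024b) still fail. However, $Y$ now has no shadow and no twin, so Theorem 7 and both parts of Corollary 8 apply.

## 7 Conclusion

For countably infinite ranges and bounded lags, shadows and twins are the only obstructions to generic identification of controlled micro direct effects. Erasable edges are the only ones whose controlled and natural effects can never be separated from zero.

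These results do not characterize identifiability at every model, nor generic point identification of the natural effect. They give no rate of convergence. Identification rests on rare histories, and slow rates are to be expected in such problems (Khan and Tamer, 2010). We have also not treated genericity among stationary models, continuous variables, confounding at unbounded lags, or the static case $\gamma_{max}=0$.

## Appendix A. Proofs

We say that $\mu$ *forces* an edge if every $\nu\in\mathcal M$ with $P_\nu=P_\mu$ uses it.

### A.1 Proof of Property 5

Conditions (M1) and (M2) are preserved by weak limits, and there are finitely many compatible DAGs. So $\mathcal M$ is closed in the Polish space of laws on a countable power of $\mathbb N$. The event
$$\Omega_v=\{R_a(v_{PP(a)})=v_a\text{ for all }a\}$$
is both open and closed. Hence $P_\mu(v)$ is continuous, and Scheffé's lemma gives continuity in total variation. The open set $\{P_\mu(v)>0\}$ is dense, since we may replace each $R_a$ by the constant $v_a$, independently and with small probability. This proves (1).

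For (2), let $P_{\nu_n}\to P_\mu$. Any subsequence has a further subsequence that lies in one $\mathcal M_G$ and converges weakly to a law $\bar\nu$, once responses may take values in the compact space $\mathbb N\cup\{\infty\}$. This limit satisfies (M1) for $G$ and (M2), and $\bar\nu(\Omega_v)=P_\mu(v)$ for all $v$.

Replace the response value $\infty$ by a fixed $k\in\mathbb N$. This gives $\nu^k\in\mathcal M_G$ with $P_{\nu^k}\ge P_\mu$ pointwise, hence $P_{\nu^k}=P_\mu$. Identification makes the law of $R_{Y_t}(p)$ the same under $\nu^0$, $\nu^1$ and $\mu$. So $\bar\nu(R_{Y_t}(p)=\infty)=0$, and the laws converge to the one under $\mu$.

For (3), let $\mathcal U_k$ be the set of $\mu$ with the following property: for some $\delta>0$, the laws of $R_{Y_t}(p)$ over all $\nu$ with $\|P_\nu-P_\mu\|<\delta$ have total variation diameter less than $1/k$. Each $\mathcal U_k$ is open. By (2), their intersection is the set in question. ∎

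The same limit argument shows that **forcing a given edge is an open condition**. Indeed, let $\mu_n\to\mu$, with $P_{\nu_n}=P_{\mu_n}$ and $\nu_n$ not using the edge. We can choose $G$ without that edge, and then $\nu^0$ shows that $\mu$ does not force it.

### A.2 Planting rare histories

We perturb a model $\mu\in\mathcal M_G$, with $G$ maximal, using a large integer $N$ and a finite label set $I=\{0,\dots,k\}$. Attach an independent *coin* to each micro variable and to each pair of possible siblings. A coin is off with probability $1-1/N$, and otherwise shows a uniform label in $I$. The coins of a variable are its private coin and those of the pairs containing it.

All perturbations below obey two rules.

- The new $R_a$ uses only parents in $G$. It is a function of the old $R_a$ and of new independent random variables attached to $a$ or to a sibling pair containing $a$. So the new model lies in $\mathcal M_G$.
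- A response $R_a(p)$ changes only on an event of probability $O(1/N)$, or if $p$ has an entry at least $N$, or if $R_a(p)\ge N$. So the new model tends to $\mu$ as $N\to\infty$.

The *window* is the set of variables at times $t-m,\dots,t-1$. The *remote past* is the set of earlier variables.

**Lemma 10.** *Let $h^i$, for $i\in I$, be values of the window, possibly depending on $N$. Let $\Sigma$ be a set of variables at time $t-m$, called selectors, whose series each have a sibling. Let $B_i$ be the event that every remote variable equals $N+i$ and the window equals $h^i$. The responses before time $t$ can be perturbed so that:*

1. *$B_i$ has positive probability, and on $B_i$ all coins of all selectors show $i$;*
2. *in every model with the same observational law before time $t$, $B_i$ coincides almost surely with an event determined by $R_{\mathbb F\cup\Sigma}$.*

*Proof.* For a remote variable $b$, use the constant $N+i$ if all coins of $b$ show the same label $i$, and use $\min(R_b,N-1)$ otherwise. For a window variable $a=U_s$, note that time $s-m$ is remote and at least $t_0$. There are three cases.

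- *$U$ has a sibling.* Fix one, say $T$. When the coin of $\{a,T_{s-m}\}$ shows $i$, use the constant $h^i_a$. The exception is when $a$ is a selector and some coin of $a$ does not show $i$. In that case use $h^i_a+1$.
- *$U$ has no sibling but has a parent.* Fix one, say $P$. Respond $h^i_a$ whenever $P_{s-m}=N+i$.
- *$U$ has neither.* Then $a\in\mathbb F$. Use $h^i_a$ when the private coin of $a$ shows $i$.

In all remaining situations, responses are unchanged. The event $B_i$ occurs when all coins show $i$, and (1) follows from the construction.

Let $F_i$ be the event that $\mathbb F$ has the values prescribed by $B_i$. On $F_i$, every window variable outside $\Sigma$ equals its value in $h^i$ almost surely. This is a property of the observational law, so it holds in any model with that law. In such a model, $F_i$ is determined by $R_{\mathbb F}$. On $F_i$, the selectors solve their own acyclic system of equations with constants substituted for all other arguments. They are therefore functions of $R_\Sigma$, which proves (2). ∎

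### A.3 Forcing instantaneous edges

Define
$$\mathbb K=\{W\in Pa(Y)\setminus\{Y\}:W\preceq Y\},\qquad \Sigma_0=\{S_{t-m}:Sib(S)\ne\emptyset,\ S\notin Sib(Y)\}.$$
No time-$t$ variable of $\mathbb K\cup\{Y\}$ has a possible sibling in $\mathbb F\cup\Sigma_0$.

If $Y$ has no shadow, then **no two distinct members of $\mathbb K\cup\{Y\}$ are siblings**. Indeed, a member of $\mathbb K$ with a sibling in $\mathbb K\cup\{Y\}$ belongs to $Sib(Y)$, and is therefore a shadow.

**Lemma 11.** *Let $\mu\in\mathcal M_G$ with $G$ maximal, and let $U_t\to V_t$ be an edge of $G$. Suppose that $U$ has a parent and is neither a shadow nor a twin of $V$. Suppose also that one of the following holds.*

- **(H1)** *$Y$ has no shadow and $U,V\in\mathbb K\cup\{Y\}$.*
- **(H2)** *Under $\mu$, the time-$t$ variables of parentless series are almost surely $0$.*

*Then arbitrarily close to $\mu$ there are models in $\mathcal M_G$ that force $U_t\to V_t$. They can be chosen so that time-$t$ responses of parentless series are changed only to $0$, and other time-$t$ responses are unchanged at arguments whose lagged entries are all $0$.*

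*Proof.* We first describe a construction common to all cases.

**Histories.** Apply Lemma 10 with all window values equal to $N$. The selectors are $\Sigma_0$ under (H1), and there are none under (H2). Some cases add an *input*, which is one of two things.

- A series $P$, for which we put $h^i(P_{t-m})=N+i$. On $B_i$, the time-$t$ variable of a child of $P$ can read $i$ from this value.
- A series $S$, for which we add $S_{t-m}$ to the selectors. On $B_i$, the time-$t$ variable of a sibling of $S$ can read $i$ from their shared coin.

Let $\Sigma$ be the resulting set of selectors.

**Other variables at time $t$.** Consider $A_t$ with $A\ne U,V$. If $A$ has a parent, make $A_t$ respond $0$ whenever its lagged arguments are all at least $N$. If $A$ is parentless and shares a coin with a selector, make it respond $0$ when that coin is on. These variables vanish on each $B_i$.

Under (H2) the remaining variables also vanish, and we put $\mathbb A=\emptyset$. Under (H1), let $\mathbb A$ be the set of remaining variables. They are parentless, so their values are $R_{\mathbb A}$, and they have no possible sibling in $\mathbb F\cup\Sigma$.

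Let $\mathbb A'$ consist of the members of $\mathbb A$ that are possible parents of $U_t$ or $V_t$. Their series are parents of $Y$, and all their siblings lie in $Sib(Y)$ because $\Sigma\supseteq\Sigma_0$. So these series lie in $\mathbb K$. Hence no member of $\mathbb A'$ is a possible sibling of $U_t$ or $V_t$.

**The competitor.** In each case below, we prescribe the responses of $U_t$ and $V_t$ only at arguments whose lagged entries are all at least $N$. Suppose that $\nu$ has the resulting observational law but does not use $U_t\to V_t$. In $\nu$, write $R_V[i,\alpha]$ for the response of $V_t$ when the window is $h^i$, $\mathbb A'=\alpha$, and its other time-$t$ arguments are $0$. Define $R_U[i,\alpha,v]$ in the same way, with $V_t=v$. Almost surely on $B_i$,
$$V_t=R_V[i,R_{\mathbb A'}],\qquad U_t=R_U[i,R_{\mathbb A'},V_t].$$
We derive a contradiction in each case.

**Case (a): $U\not\preceq V$.** Take as input a series in $Pa(U)\setminus Pa(V)$ or in $Sib(U)\setminus Sib(V)$, with $I=\{0,1\}$. Prescribe $U_t=i$ and $V_t=U_t$.

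In $\nu$, $R_V[i,\alpha]$ does not depend on $i$. By Lemma 10 and (M2), $(R_{V_t},R_{\mathbb A'})$ is independent of each $B_i$. So $V_t$ has the same law given $B_0$ and given $B_1$, contradicting $V_t=i$.

In the remaining cases $U\preceq V$. Since $U$ is not a shadow of $V$, they are not siblings.

**Case (b): $V\not\preceq U$.** Take as input a series in $Pa(V)\setminus Pa(U)$ or in $Sib(V)\setminus Sib(U)$, with $I=\{0,1\}$. Let $U_t$ be a new private fair bit, and let $V_t=U_t+i \bmod 2$.

In $\nu$, $R_U[i,\alpha,v]$ does not depend on $i$, and $(R_{U_t},R_{\mathbb A'})$ is independent of $(R_{V_t},R_{\mathbb F\cup\Sigma})$. So for any $\alpha$ of positive probability,
$$P(U_t=0\mid B_i,\mathbb A'=\alpha,V_t=0)=\nu\big(R_U[0,\alpha,0]=0\mid R_{\mathbb A'}=\alpha\big).$$
The left side is $1$ for $i=0$ and $0$ for $i=1$, a contradiction.

**Case (c): $U$ and $V$ have the same parents and siblings, and they have a sibling $S$.** Use their common parent $U$ as input, with four labels written $(j,b)\in\{0,1\}^2$. Attach a new Bernoulli variable $\xi$ of mean $\eta=1/N$ to the pair $\{U_t,S_{t+1}\}$. Let $S_{t+1}$ respond $N$ if $\xi=1$, and $\min(R_{S_{t+1}},N-1)$ otherwise. Prescribe
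$$U_t=\mathbf 1\{\xi=j\},\qquad V_t=\begin{cases}U_t&\text{if }b=1,\\1&\text{if }b=0.\end{cases}$$

In $\nu$, solve the equations at time $t+1$ with window arguments $N$, with $U_t=V_t=1$, with $\mathbb A=R_{\mathbb A}$, and with the other time-$t$ variables at $0$. Let $C$ be the event that this gives $S_{t+1}=N$. The same event serves for all labels, because the input $U_{t-m}$ is not a possible parent of any variable at time $t+1$. Put
$$E_j=\{R_V[(j,1),R_{\mathbb A'}]=1\},\qquad D=\{R_U[(1,0),R_{\mathbb A'},1]=1\}.$$

The events $C,D,E_0,E_1$ are determined by the responses of $U_t$, $V_t$, $\mathbb A$ and the variables at time $t+1$. None of these has a possible sibling in $\mathbb F\cup\Sigma$. So the events are jointly independent of each $B_{(j,b)}$. The observed laws given $B_{(1,1)}$, $B_{(0,1)}$ and $B_{(1,0)}$ then give, up to null sets,
$$E_1\subseteq C,\qquad E_0\subseteq C^c,\qquad D\subseteq C,$$
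$$\nu(E_1)=\nu(D)=\eta,\qquad\nu(E_0)=1-\eta.$$
Hence $E_1=C=D$ almost surely.

On the other hand, $R_{U_t}$, $R_{V_t}$ and $R_{\mathbb A'}$ are mutually independent. So $D$ and $E_1$ are independent given $R_{\mathbb A'}$. Each has conditional probability $\eta$, because $\xi$ is independent of $\mathbb A'$ and of the history in the constructed model. This gives $\eta=\eta^2$, a contradiction.

**Case (d): $U$ and $V$ have the same parents and no siblings.** They are not twins, so $V\notin Pa(U)$. Use a single label, let $U_t$ be a new private fair bit, and let $V_t=U_t$. In $\nu$ neither variable reads the other, so they are independent given $B_0$ and $\mathbb A'$. This is a contradiction.

The last statement of the lemma is immediate from the construction. ∎

### A.4 Proof of Theorem 7(1)

There are countably many $p$. By Property 5(3), it suffices to fix $p$ and show that the models identifying the law of $R_{Y_t}(p)$ are dense. Start from any model, and choose a maximal $G$ such that it lies in $\mathcal M_G$.

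Let $\mathbb K_t$ be the time-$t$ variables of $\mathbb K$. For a compatible DAG $H$, let $\mathbb D(H)$ be the set of variables in $\mathbb K_t$ that cannot be reached from $Y_t$ by a directed path of $H$ inside $\mathbb K_t\cup\{Y_t\}$. Let $\mathbb D^-$ be the set of parents of $Y_t$ in $G$ that lie in $\mathbb K_t$.

**Step 1: force the relevant orientations.** Consider two families of edges of $G$:

- the edges $W_t\to Y_t$ with $W_t\in\mathbb D^-$ and $Pa(W)\ne\emptyset$;
- for each variable of $\mathbb K_t\setminus\mathbb D(G)$, the edges of a shortest directed path to it from $Y_t$ inside $\mathbb K_t\cup\{Y_t\}$.

Lemma 11 applies to each of them under (H1). For edges incident to $Y_t$, the endpoints are neither siblings nor twins. Any other edge $U_t\to V_t$ is preceded on its path by some $T_t\to U_t$. If $T\in Pa(V)$, maximality would put $T_t\to V_t$ in $G$ and shorten the path. So $U\not\preceq V$.

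Forcing is an open condition. Successive small perturbations therefore give a model in $\mathcal M_G$ that forces all these edges, as do all models near it. If $\nu\in\mathcal M_H$ has the observational law of such a model, then
$$\mathbb D^-\subseteq\mathbb D(H)\subseteq\mathbb D(G).\tag{2}$$
The first inclusion holds because each member of $\mathbb D^-$ is parentless or is a parent of $Y_t$ in $H$. The second holds because $H$ contains the chosen paths.

**Step 2: plant the target history.** Apply Lemma 10 with one label and selectors $\Sigma_0$. Let the window equal $p$ on $PP(Y_t)$ and $N$ elsewhere, and call the resulting event $B$. For each $W\in Pa(Y)\setminus\{Y\}$, make $W_t$ respond $p_{W_t}$ in the following situation:

- if $W$ has a parent $P\notin Pa(Y)$, whenever $P_{t-m}=N$;
- otherwise, if $W$ has a sibling $S\notin Sib(Y)$, whenever the coin of $\{W_t,S_{t-m}\}$ is on;
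- otherwise $W\in\mathbb K$, and we do so whenever its private coin is on.

Call the resulting model $\mu$. For large $N$ it still forces the edges of Step 1. On $B$, all possible parents of $Y_t$ outside $\mathbb K_t$ have their values in $p$ almost surely. Moreover, $B\cap\{\mathbb K_t=p_{\mathbb K_t}\}$ has positive probability.

**Step 3: identify the law.** Let $\nu\in\mathcal M_H$ with $P_\nu=P_\mu$. Take $W_t\in\mathbb D(H)$. Since $W\preceq Y$, each of its parents in $H$ is either constant on $B$ or belongs to $\mathbb D(H)$. So on $B$, the values of $\mathbb D(H)$ are functions of $R_{\mathbb D(H)}$.

By acyclicity, $R_{Y_t}$ does not depend on the arguments in $\mathbb K_t\setminus\mathbb D(H)$. By (M2), it is independent of $R_{\mathbb F\cup\Sigma_0\cup\mathbb K_t}$. With Lemma 10, this gives
$$P_\mu\big(Y_t=y\mid B,\ \mathbb D(H)=d\big)=\nu\big(R_{Y_t}(p^d)=y\big)\tag{3}$$
whenever the conditioning event has positive probability. Here $p^d$ is $p$ with its entries on $\mathbb D(H)$ replaced by $d$.

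Apply (3) first to $\mu$ and $G$. It shows that
$$P_\mu(Y_t=y\mid B,\mathbb D(G)=d)=\mu(R_{Y_t}(p)=y)$$
for every such $d$ that agrees with $p$ on $\mathbb D^-$. By (2), averaging gives the same value for $P_\mu(Y_t=y\mid B,\mathbb D(H)=p_{\mathbb D(H)})$. Applying (3) to $\nu$ and $H$ now yields $\nu(R_{Y_t}(p)=y)=\mu(R_{Y_t}(p)=y)$. ∎

### A.5 Proof of Theorem 7(2)

We first record two operations on models.

**Absorbing a shadow.** Let $W$ be a shadow of $Y$. Let $\mu\in\mathcal M_G$ use $W_t\to Y_t$, with $G$ maximal. Every parent of $W_t$ in $G$ is an ancestor and a possible parent of $Y_t$, hence a parent of $Y_t$ in $G$.

Replacing $R_{Y_t}$ by a function of $(R_{Y_t},R_{W_t})$ preserves (M2). Indeed, a set that contains neither $Y_t$ nor a possible sibling of $Y_t$ contains neither $W_t$ nor a possible sibling of $W_t$.

**Swapping twins.** Let $U$ and $V$ be twins, and suppose that $V_t$ immediately follows $U_t$ in a topological order of the model. For each value $c$ of their common possible parents that come earlier in this order, put
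$$\pi_c(u,v)=\mu(R_{U_t}(c)=u)\,\mu(R_{V_t}(c,u)=v).$$
Draw new responses $R_{V_t}(c)\sim\pi_c(v)$ and $R_{U_t}(c,v)\sim\pi_c(u\mid v)$, independently of each other and of everything else. Conditional laws on null events are chosen arbitrarily.

The result is a model for the order with $U_t$ and $V_t$ exchanged. Twins have no siblings, so in both models the observational law is $\pi_c(u,v)$ times the same factor. The observational law is therefore unchanged.

Now write $q=(x',z)$ and $q^0=(x,z)$, and choose $y_0,y_1$ with $g(y_0)\ne g(y_1)$.

**Suppose that $W$ is a shadow of $Y$.** Consider the models that use $W_t\to Y_t$ and $X_{t-\gamma}\to Y_t$, and in which $E=\{R_{W_t}(q)\ne q_{W_t}\}$ has positive probability. Here $q$ is restricted to $PP(W_t)$, and the argument $Y_t$, if present, is set to $0$. This set is open. It is non-empty, since we can take $Y_t=X_{t-\gamma}+W_t$ with all other variables constant and $W_t\ne q_{W_t}$.

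Take such a model, with a maximal $G$. On $E$, reset $R_{Y_t}(p)$ to $y_j$ for every $p$ that agrees with $q$ on the parents of $Y_t$ in $G$. By the first operation, this defines a model for $j=0$ and for $j=1$. On $E$ no such $p$ is ever realized, since it would give $W_t=R_{W_t}(q)\ne q_{W_t}$. So both models have the original observational law. The response at $q^0$ is unchanged, so their controlled effects differ by $\mu(E)(g(y_1)-g(y_0))\ne0$.

**Suppose that $W$ is a twin of $Y$.** Consider the open set of models that use $W_t\to Y_t$ and every edge $A_t\to W_t$ with $A\in Pa(Y)\setminus\{W,Y\}$. In these models, no common possible parent of $W_t$ and $Y_t$ descends from either of them. So there is a topological order in which the two are consecutive and follow all these parents.

Let $c'$ and $c$ be $q$ and $q^0$ without their $W_t$ entries. Swapping the twins gives an observationally equivalent model whose controlled effect is
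$$\Delta(\mu)=\sum_{w,y}g(y)\big(\pi_{c'}(w,y)-\pi_c(w,y)\big).$$
Both $\Delta$ and the $CDE$ are continuous, so it remains to find one model in the open set where they differ.

Take $w_*$ different from the $W_t$ entries of $q$ and $q^0$. Use deterministic responses with
$$R_{W_t}(c)=R_{W_t}(c')=w_*,\qquad R_{Y_t}(q)=y_1,$$
$$R_{Y_t}(q^0)=R_{Y_t}(c,w_*)=R_{Y_t}(c',w_*)=y_0.$$
Choose their values at other arguments so that the required edges are used, and make all other variables constant. Then $\Delta=0$ and $CDE\ne0$.

Finally, by Baire's theorem a generic set meets every non-empty open set. This gives the stated equivalence. ∎

### A.6 Proof of Corollary 8

We have $E\sum_v(\widehat P_n(v)-P_\mu(v))^2\le1/n$, so Markov's inequality gives the coverage. Almost surely, $\widehat P_n\to P_\mu$ pointwise. Any models $\nu_n$ satisfying the constraint in $C_n$ then have $P_{\nu_n}\to P_\mu$. At a generic $\mu$, Theorem 7 and Property 5(2) give $CDE(\nu_n)\to CDE(\mu)$. This proves (1).

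For (2), perform Step 2 of A.4 without selectors. Only its first rule is needed. Some value $f$ of positive probability then makes $PP(Y_t)=p$ certain, so (1) of Section 4 is an equality. The formula therefore holds on a dense set of models. Its left side minus its right side is non-negative and upper semicontinuous in $\mu$, so the set where it vanishes is a countable intersection of open sets. Intersecting over $p$ and $y$ completes the proof. ∎

### A.7 Proof of Theorem 9

**Part 1.** We may assume that the model uses $X_t\to Y_t$.

If $X$ is a shadow, define the new response of $Y_t$ at $p$ as its old response with the entry $p_{X_t}$ replaced by $R_{X_t}(p)$. By the first operation in A.5, this is a model. It generates the same observed variables and does not use the edge.

If $X$ is a twin, take a topological order in which the time-$t$ variables of $Scc(Y)$ are consecutive. While $X_t$ precedes $Y_t$, exchange $X_t$ with its successor $A_t$. If $A$ is not a child of $X$, no response needs to change. Otherwise $A$ is a twin of $X$, by erasability, and we swap twins. In the end $Y_t$ precedes $X_t$, so the edge is not used.

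**Part 2.** Put $q=(1,0)$ and fix $\delta>0$. It suffices to construct $\mu$ such that:

- all variables are $0$ with probability greater than $1-\delta$;
- $R_{Y_t}(q)=1$ almost surely in every model with observational law $P_\mu$.

Indeed, by Property 5, both events have probability greater than $1-\delta$ in every model whose observational law is close enough to $P_\mu$. On their intersection, $\mathbb Z_0=0$ and both unit-level contrasts in Definition 3 equal $1$. Elsewhere they are at least $-1$. So both effects exceed $1-4\delta$.

Start from the model in which $Y_t=\mathbf 1\{X_{t-\gamma}=1\}$ and all other responses are $0$. Small perturbations keep the first property. For the second there are three cases.

*Case $\gamma\ge1$.* Plant a history $B$ without selectors, with $X_{t-\gamma}=1$ and all other window values $0$. On $B$ we observe $PP(Y_t)=q$ and $Y_t=1$. In any model with this law, $B$ is independent of $R_{Y_t}$. So $R_{Y_t}(q)=1$ almost surely.

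*Case $\gamma=0$ and $X\not\preceq Y$.* Perform Step 2 of A.4 with $p=q$. On $B$ we again observe $PP(Y_t)=q$ and $Y_t=1$, and the same argument applies.

*Case $\gamma=0$ and $X\preceq Y$.* Since $X$ is not a shadow, $X$ and $Y$ are not siblings. We first ensure that no competitor uses $Y_t\to X_t$. This is automatic if $Y\notin Pa(X)$. If $Y\in Pa(X)$ and $X$ is not a twin of $Y$, force $X_t\to Y_t$ by Lemma 11 under (H2).

Suppose instead that $X$ is a twin, and let $\mathbb T$ consist of $Y$ and its twins. The edge is not erasable, so $X$ has a child in $Scc(Y)\setminus\mathbb T$. All members of $\mathbb T$ have the same parents. Hence the SCG has a path
$$X=A^0\to A^1\to\dots\to A^k\to Y,\qquad k\ge1,\quad A^1,\dots,A^k\notin\mathbb T.$$
Choose a shortest one. Its first and last edges join series that are neither siblings nor twins. For $1\le i<k$, minimality gives $A^{i-1}\in Pa(A^i)\setminus Pa(A^{i+1})$, so $A^i\not\preceq A^{i+1}$.

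Take a maximal $G$ containing $X_t\to Y_t$ and the time-$t$ copy of this path. Successive applications of Lemma 11, which preserve (H2), force every edge of the path. By acyclicity, no competitor uses $Y_t\to X_t$.

Finally, plant a history $B$ with a zero window and no selectors, and let $X_t$ respond $1$ when its private coin is on. For large $N$, the forced edges remain forced. By the last statement of Lemma 11, on $B$ we have $Y_t=X_t$, and all other time-$t$ variables are $0$.

In any competitor, $B\cap\{X_t=1\}$ is therefore determined by $(R_{\mathbb F},R_{X_t})$, and so it is independent of $R_{Y_t}$. This event has positive probability, and $R_{Y_t}(q)=1$ on it. Hence $R_{Y_t}(q)=1$ almost surely. ∎
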